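# Wait-Free Double Quantization for Asynchronous Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training is held back by narrow links and slow workers. Yu, Wu and Huang addressed both with double quantization. Their rate for nonconvex composite finite sums needs bounded delays, several bits per coordinate, and a full-precision exchange in every epoch. In this paper, we remove these requirements and determine the optimal rate. Consider $n$ components that are $L$-smooth, dimension $d$, initial gap $\Delta$, and $M$ workers. (i) With messages of $b\le d$ bits *in total*, our algorithm WF-LPG finds an $\epsilon$-accurate solution in $O\big((\sqrt n+M\sqrt{d/b})L\Delta/\epsilon\big)$ iterations after one initial gradient. This holds under every schedule, including unbounded and sample-dependent delays. (ii) The workers' messages can be another $M$ times shorter at a polylogarithmic cost. (iii) For $d/n\le b\le d$, small $\epsilon$ and large $d$, no algorithm and no encoding improves the bound in (i) by more than a constant factor.

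## 1 Introduction

Large models are commonly trained by $M$ workers that evaluate gradients and a master that combines their results. Two costs limit this architecture. The vectors sent in either direction are long, and the workers run at unequal speeds. Quantization reduces the first cost, and asynchronous communication reduces the second.

Yu, Wu and Huang [1] combined the two remedies for the problem

$$\min_{x\in\Omega}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

Here each $f_i$ is smooth and possibly nonconvex, $h$ and $\Omega\subseteq\mathbb R^d$ are convex, and every worker can access all components. An iteration of their algorithm AsyLPG consists of one quantized message to a worker, two component gradients, and one quantized reply.

We ask how fast (1) can be solved by iterations of this kind when the master's messages have $b_\downarrow\ge1$ bits and the replies have $b_\uparrow\ge1$ bits. Short messages make asynchrony harder, since a worker that has fallen behind cannot fetch the current model in one exchange. Write

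$$\omega_\downarrow=\max\{1,d/b_\downarrow\},\qquad \omega_\uparrow=\max\{1,d/b_\uparrow\},\qquad \kappa=L\Delta/\epsilon .$$

Our contributions are the following.

(i) We propose a **w**ait-**f**ree **l**ow-**p**recision algorithm, WF-LPG. It needs $O(\Lambda\kappa)$ iterations, where

$$\Lambda=\sqrt n+M\sqrt{\omega_\downarrow+\log\omega_\uparrow}+\sqrt{M\omega_\uparrow}\,\log^2(2M).\tag{2}$$

The costs of sampling and of the two quantizers add, whereas in [1] they multiply.

(ii) We prove this with no assumption on delays. The iterates do not depend on the schedule, and all workers but one may crash.

(iii) We prove that every algorithm needs $\Omega\big(\kappa\min\{M\sqrt n,\ \sqrt n+M\sqrt{\omega_\downarrow}+\sqrt{M\omega_\uparrow}\}\big)$ iterations. This is tight up to a constant for equal message lengths, and up to $O(\log^2(2M))$ in general.

## 2 Related Work

**Quantization.** QSGD [2] quantizes gradients, while DIANA [3] and MARINA [4] compress gradient differences. Gruntkowska et al. [5] compress both directions for partitioned data. For shared data, Tyurin [6] showed that the downlink time of parallel methods is linear in $d$. That bound concerns zero-respecting methods, random sparsifiers, and an oracle without smooth samples. Begunov and Tyurin [7] reduce this time when an additional structural constant is small.

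**Asynchrony.** The serial complexity $O(n+\sqrt n\kappa)$ is due to Fang et al. [8]. Jiang, Yu and Li [9] obtain $O\big(n+(\sqrt n+\min\{\tau,n-1\})\kappa\big)$ under delays at most $\tau$. Freya PAGE [10] handles unequal worker speeds, and [11] analyzes SGD under arbitrary delays. These results use exact vectors.

**Local steps.** The closest upper bound is that of BVR-L-SGD, by Murata and Suzuki [12]; see also [13]. Without heterogeneity, and with $H$ local gradients per synchronous round, it takes $O\big(\kappa(H^{-1/2}+\sqrt n/(HM))\big)$ rounds. Suppose that an exact coordinate cost $O(1)$ bits, and take $H=\max\{\omega_\downarrow,\omega_\uparrow\}$. This would give $O\big(\kappa(\sqrt n+M\sqrt{\omega_\downarrow}+M\sqrt{\omega_\uparrow})\big)$ iterations for $h=0$ and equally fast workers. The square-root dependence therefore originates there.

**Lower bounds.** Peng, Tang and Jia [14] proved that $\Omega(\sqrt n\kappa)$ oracle calls are needed for individually smooth components. The $\sqrt n$ term of our lower bound is their result. We use their weakly biased sign tables, together with chains and gates in the style of [15, 16].

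Our algorithm also borrows nested and tree-based variance reduction [17, 18], compression against a common shift [3], and load balancing from the Write-All problem [19]. We go beyond these works in three respects. (i) The square-root dependence is attained with finite messages, for composite problems, under every schedule. (ii) The uplink term improves by nearly $\sqrt M$. (iii) Both communication terms are shown to be necessary for arbitrary algorithms and encodings.

**Notation.** Norms are Euclidean and $\log$ has base 2. We write $\lceil a\rceil_2$ for the least number $2^j\ge a$ with $j\in\mathbb Z$. The constraint $x\in\Omega$ is absorbed into $h$, and $\Delta\ge P(x_0)-\inf P$. Define

$$R(x)=\operatorname{dist}\big(0,\nabla f(x)+\partial h(x)\big),\qquad G_\gamma(x)=\tfrac1\gamma\big[x-\operatorname{prox}_{\gamma h}(x-\gamma\nabla f(x))\big].$$

We call $x$ an $\epsilon$-accurate solution if $\mathbf E R(x)^2\le\epsilon$. If $\xi\in\nabla f(x)+\partial h(x)$, then $x=\operatorname{prox}_{\gamma h}(x-\gamma\nabla f(x)+\gamma\xi)$. Nonexpansiveness of the proximal map gives $\|G_\gamma(x)\|\le R(x)$ for every $\gamma>0$, so our criterion implies that of [1]. All constants $c$ and $C$, and those hidden in $O(\cdot)$, are absolute.

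## 3 Preliminary

### 3.1 Fixed-Length Quantization

We count every transmitted bit, including scaling factors. The following quantizer uses stochastic rounding as in [2] at high precision, and signs of random projections as in [20] at low precision.

**Lemma 1.** *Let $\nu>0$ and $\ell,U\ge1$. There is a quantizer $Q_{\nu,\ell}$ on $\{\|v\|\le U\}$, using shared randomness and a fixed number $O\big(d\log(1+1/\nu)+\log(2U\ell)\big)$ of bits, such that*

$$\mathbf E\,Q_{\nu,\ell}(v)=v,\qquad \mathbf E\|Q_{\nu,\ell}(v)-v\|^2\le12\nu\big(\|v\|^2+1/\ell\big).$$

*If $\|v\|\le1$, then $\|Q_{\nu,\ell}(v)\|\le2\sqrt d$ always.*

### 3.2 Asynchronous Network with Short Messages

In one *job*, a worker receives $b_\downarrow$ bits, makes at most two oracle calls $(i,x)\mapsto(f_i(x),\nabla f_i(x))$, and returns $b_\uparrow$ bits. All workers start a job at time zero. An *iteration* is the completion of one job. The master reads the reply and answers its sender, which starts that worker's next job. The master makes no oracle calls.

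The *schedule* is the sequence of senders. It is arbitrary and may depend on the data and on all random choices. If every job returns with delay at most $\tau$, as in [1], then $M\le\tau+1$, because $M$ jobs are always in progress.

Nodes have memory, compute exactly, and share a random seed. Workers can evaluate $\operatorname{prox}_{\eta h}$, and they start with $x_0$ and $\nabla f(x_0)$. This takes one map-reduce round, which AsyLPG performs in every epoch.

Unlike in [1], the model is kept by the workers, and the output may be held by any node. Moving it to the master takes one final upload of a vector, which we do not count.

## 4 Algorithms

We use two assumptions, both also made in [1].

**Assumption 1.** The function $h$ is proper, closed and convex, $x_0\in\operatorname{dom}h\subseteq\Omega$, and $\inf P>-\infty$.

**Assumption 2.** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i$ and all $x,y\in\Omega$.

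### 4.1 Wait-Free Algorithm with Double Quantization: WF-LPG

We may assume that $n$, $\omega_\uparrow$ and $M=2^J\ge2$ are powers of two. For $n$, append zero components and rescale the others, which preserves $f$ and at most doubles $L$. For $M$, add workers that never reply. Round $\omega_\uparrow$ up, so that $d/b_\uparrow\le\omega_\uparrow\le2d$. Set

$$B=\Big\lceil\max\Big\{\frac{\sqrt n}{M},\ \sqrt{\omega_\downarrow},\ \sqrt{5\log(2\omega_\uparrow)},\ J^2\sqrt{\frac{\omega_\uparrow}{M}}\Big\}\Big\rceil_2 .\tag{3}$$

Then $MB=O(\Lambda)$. For each level $l\ge1$, define

$$\alpha_l=\Big\lceil\max\Big\{2^{-l/2},\ 2^{-|l-J|/2},\ \frac{\mathbf 1[l\le J]}{J}\Big\}\Big\rceil_2,\qquad p_l=2^lB^2\alpha_l,\qquad \nu_l=2^{-l}\alpha_l^2,$$

$$w_l=\min\{M,4^l\omega_\uparrow\},\qquad j_l=\lceil\log(2w_l)\rceil_2,\qquad W_l=w_lj_l,\qquad \ell_l=p_l/j_l .$$

Level $l$ receives a share of the work proportional to $\alpha_l$, and it uses $W_l$ tasks of $\ell_l$ samples each. The definitions give

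$$\sum_l\alpha_l<19,\qquad 4^{-l}\le\nu_l\le1,\qquad j_l\le2(1+2l)\log(2\omega_\uparrow)\le2^{l/2}B^2\le p_l.\tag{4}$$

In particular, $p_l$, $W_l$ and $\ell_l$ are integers and powers of two.

---

**Algorithm 1: WF-LPG**

**Input:** $x_0$, $u_0=\nabla f(x_0)$, $\eta=1/(400L)$, $K$.

**For each worker**, at its own pace, for steps $k=1,2,\dots$:

1. Set $x_k=\operatorname{prox}_{\eta h}(x_{k-1}-\eta u_{k-1})$.
2. Let $m=m(k)$ be the largest power of two dividing $k$, and let $r=L\|x_k-x_{k-m}\|$. Write $a_i=(\nabla f_i(x_k)-\nabla f_i(x_{k-m}))/r$, with $a_i=0$ if $r=0$. Evaluating one $a_i$ takes one job.
3. If $m\le B$, let $y$ be the mean of $a_i$ over $\lceil m^{3/2}B^{1/2}\rceil$ independent uniform indices.
4. If $m=2^lB$ with $l\ge1$:
   - **Pilot.** Let $A$ be the mean of $a_i$ over $p_l$ independent uniform indices.
   - **Uplink quantization.** Whenever the master assigns a task $c$, compute the mean $Z_c$ of $a_i$ over its indices and upload $q_c=Q_{w_l\nu_l,\ell_l}\big((Z_c-A)/2\big)$.
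   - When the master sends $\hat z$ instead, set $y=A+2\hat z$.
5. Set $u_k=u_{k-m}+ry$.

**For the master**, whenever a worker completes the pilot or a task of step $k$:

6. Call a task *unfinished* if no complete upload for it has arrived. If step $k$ has an unfinished task, send the flag 0 and the number of such a task with the fewest workers currently assigned.
7. **Downlink quantization.** Otherwise send the flag 1 and $\hat z=Q_{\nu_l,p_l}(z)$, where $z=W_l^{-1}\sum_cq_c$.

**Output:** $x_{\rm out}$, chosen uniformly from $x_1,\dots,x_K$.

---

**Tasks.** At each step of level $l$, form a list of length $\max\{n,w_lp_l\}$ in which all indices appear equally often, and shuffle it uniformly. Its first $w_lp_l=W_l\ell_l$ entries are cut into $W_l$ tasks of size $\ell_l$. If $w_lp_l\ge n$, the tasks cover the data evenly.

**Messages.** Since $\|a_i\|\le1$, Lemma 1 applies with $U=1$ on the uplink and $U=2\sqrt d$ on the downlink. A long string is sent over consecutive jobs of the same worker. All lengths are fixed in advance, so the master knows each worker's position by counting its jobs. It never needs the scale $r$.

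**Replication.** All random choices use independent parts of the shared seed, indexed by step and task. Two executions of a task therefore produce the same string, and all workers compute the same sequence $(x_k,u_k)$. The master stores each $\hat z$ until everyone has read it. A late worker replays the steps it missed, and nobody waits for it.

For comparison, we recall the guarantee for AsyLPG.

**Theorem 1** ([1], Theorem 2). *Let Assumptions 1 and 2 hold. Run AsyLPG with epoch length $m$, independent unbiased samples, delays at most $\tau$, and $\beta$ bits per gradient coordinate. Suppose that the model quantizer satisfies $\mathbf E\|Q(x)-x\|^2\le\mu\|x-\tilde x\|^2$, where $\tilde x$ is the current snapshot. Put $\Gamma=(\mu+1)\big(2+\frac{d}{4(2^{\beta-1}-1)^2}\big)$. If $\eta=\rho/L$, $0<\rho<1/2$ and $(8m^2+2\tau^2)\rho^2\Gamma+\rho\le1$, then after $T$ inner iterations,*

$$\mathbf E\|G_\eta(x_{\rm out})\|^2\le\frac{2L\Delta}{\rho(1-2\rho)T}.$$

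#### 4.1.1 Theoretical Analysis

We first bound the error of the gradient estimator, and then the number of jobs it consumes.

**Lemma 2.** *Under Assumptions 1 and 2, for every $K\ge1$,*

$$\sum_{k=0}^{K-1}\mathbf E\|u_k-\nabla f(x_k)\|^2\le150^2L^2\sum_{k=0}^{K-1}\mathbf E\|x_{k+1}-x_k\|^2.$$

**Lemma 3.** *There is an absolute constant $C_1$ such that, under every schedule, all workers together spend at most $C_1kMB$ jobs on steps $1,\dots,k$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $T,b_\downarrow,b_\uparrow\ge1$, and take $K=\lceil T/(C_1MB)\rceil$. Under every schedule, some worker holds the output of Algorithm 1 after $T$ iterations, and*

$$\sup_{\gamma>0}\mathbf E\|G_\gamma(x_{\rm out})\|^2\le\mathbf E R(x_{\rm out})^2\le\frac{CL\Delta\,\Lambda}{T},$$

*with $\Lambda$ as in (2). If $b_\downarrow=b_\uparrow=b\le d$, then $\Lambda=O(\sqrt n+M\sqrt{d/b})$.*

**Remarks.** To certify accuracy $\epsilon$, Theorem 1 needs $T=\Omega(\sqrt\Gamma(m+\tau)\kappa)$. Its snapshots cost a further $nT/m$ gradients, so the total is $\Omega(\sqrt\Gamma(n+\tau)\kappa)$ for every $m$. With one bit per coordinate, Theorem 2 needs $O((\sqrt n+M)\kappa)$ gradients after initialization. It involves neither $\mu$ nor $\tau$.

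Much shorter messages are often enough. If $M\le\sqrt n$, then $b=\lceil dM^2/n\rceil$ bits preserve the optimal serial count $O(\sqrt n\kappa)$. When $n\ge dM^2$, this is one bit per message.

For extremely narrow links it is better not to communicate. Take $B=\lceil\sqrt n\rceil_2$, and let each worker average all $a_i$ exactly when $m>B$. These steps have no error, so Lemma 2 still holds. The first $k$ steps cost $O(kM\sqrt n)$ jobs, so Theorem 2 holds for this variant with $M\sqrt n$ in place of $\Lambda$.

### 4.2 Optimality of WF-LPG

We now allow any randomized algorithm in the model of Section 3.2. Its queries and messages may be arbitrary measurable functions of what the node has seen. Its output may depend on everything that all nodes have seen.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\kappa\ge C\sqrt n$, that $d\ge C\kappa\log(M\kappa)$, and that the workers reply in cyclic order. If*

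$$T\le c\,\kappa\,\min\Big\{M\sqrt n,\ \sqrt n+M\sqrt{\omega_\downarrow}+\sqrt{M\omega_\uparrow}\Big\},$$

*then for every algorithm there is an instance with $h=0$, $\Omega=\mathbb R^d$, $L$-smooth components and initial gap at most $\Delta$ on which $\mathbf E\|\nabla f(x_{\rm out})\|^2>\epsilon$ after $T$ iterations.*

The hard instance is a chain with about $\kappa/\sigma$ links, where $\sigma$ is a noise level. Opening a link requires moving a block of $d/2$ coordinates to a new hidden direction. A worker can find this direction only by reading $\Omega(\sigma^2)$ components or by receiving $\Omega(d)$ bits. All links reuse the same block, so each costs $\Omega(d)$ bits however long the chain is.

**Remarks.** Under the conditions of Theorem 3 on $\kappa$ and $d$, take $b_\downarrow=b_\uparrow=b\le d$. The optimal number of iterations, in the worst case over instances and schedules, is then

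$$\Theta\Big(\frac{L\Delta}{\epsilon}\,\min\Big\{M\sqrt n,\ \sqrt n+M\sqrt{d/b}\Big\}\Big).$$

Thus adversarial delays and crashes cost only a constant factor over the cyclic schedule. For unequal lengths, the bounds still match up to a constant when $\omega_\downarrow\ge\log\omega_\uparrow+\omega_\uparrow\log^4(2M)/M$. Otherwise they differ by at most $O(\log^2(2M))$, and we do not close this gap.

## 5 Conclusion

We gave a doubly quantized algorithm for nonconvex composite finite sums that works with messages of any length under every schedule. For equal message lengths, its rate is optimal among all algorithms in high dimension. The method relies on shared data, a shared seed, and stored messages for late workers. Our results are theoretical, and the constants are not optimized. The exact logarithmic factor for a very narrow uplink remains open, as does the optimal rate in low dimension.

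# Supplementary Materials

## 6 Convergence Analysis for WF-LPG

***Proof of Lemma 1.*** Send the scale $s=\lceil\max\{\|v\|,\ell^{-1/2}\}\rceil_2$. It has $O(\log(2U\ell))$ possible values, and $s^2\le4(\|v\|^2+1/\ell)$. If $\|v\|\le1$, then $s\le1$. It therefore suffices to construct an unbiased output with variance at most $3\nu s^2$ and norm at most $2s\sqrt d$.

Suppose $\nu\le1$. Round each coordinate without bias to a neighboring multiple of $\delta=s\sqrt{\nu/d}$. The variance is at most $d\delta^2/4=\nu s^2/4$, and the norm is at most $2s$. The output is $\delta$ times an integer vector whose $\ell_1$ norm is at most $\sqrt d\,s/\delta+d\le2d/\sqrt\nu$. The number of such vectors is at most

$$2^d\binom{\lfloor2d/\sqrt\nu\rfloor+d}{d}\le(6e/\sqrt\nu)^d.$$

Hence $O(d\log(1+1/\nu))$ bits identify the output.

Suppose $\nu>1$. Draw $g$ uniformly from the unit sphere using the shared seed. Send a random sign $\chi$ with conditional mean $\operatorname{sign}\langle g,v\rangle\cdot\|v\|/s$. By rotation invariance, $s\chi g/\mathbf E|g_1|$ has mean $v$. Since $\mathbf Eg_1^2=1/d$ and $\mathbf Eg_1^4\le3/d^2$, Hölder's inequality gives $\mathbf E|g_1|\ge(3d)^{-1/2}$. The estimate thus has norm at most $s\sqrt{3d}$. The mean of $\lceil d/\nu\rceil$ independent copies has variance at most $3\nu s^2$, and it uses $\lceil d/\nu\rceil\le1+d\log(1+1/\nu)$ bits. ∎

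***Proof of Lemma 2.*** Fix a step $k$ and condition on the randomness of the earlier steps. This fixes $x_k$, $r$ and all $a_i$. Let $\bar a=n^{-1}\sum_ia_i$. We claim that $\mathbf Ey=\bar a$ and

$$m^2\,\mathbf E\|y-\bar a\|^2\le\lambda_m:=\begin{cases}\sqrt{m/B},&m\le B,\\ 1033\,\alpha_l,&m=2^lB,\ l\ge1.\end{cases}\tag{5}$$

A mean of $N$ vectors of norm at most one, sampled uniformly with or without replacement, is unbiased and has variance at most $1/N$. This proves the claim for $m\le B$.

For $m=2^lB$, we drop the subscript $l$. Put $\bar Z=W^{-1}\sum_cZ_c$, $v_c=(Z_c-A)/2$ and $\bar v=(\bar Z-A)/2$. Then

$$y-\bar a=(\bar Z-\bar a)+2(z-\bar v)+2(\hat z-z).$$

The first term has mean zero. The second has mean zero given all samples, and the third has mean zero given all samples and uploads. So $y$ is unbiased and the three terms are orthogonal.

The pilot is independent of the tasks, and $\ell\le p$. Hence $\mathbf E\|v_c\|^2\le1/(2\ell)$ and $\mathbf E\|\bar v\|^2\le1/(2p)$. The uplink quantizers are independent and $W\ell=wp$, so Lemma 1 gives

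$$\mathbf E\|z-\bar v\|^2\le\frac1W\cdot12w\nu\cdot\frac{3}{2\ell}=\frac{18\nu}{p}.$$

Thus $\mathbf E\|z\|^2\le19/p$, and Lemma 1 gives $\mathbf E\|\hat z-z\|^2\le240\nu/p$. Since $m^2\nu/p=\alpha$, the two quantization terms contribute at most $4(18+240)\alpha=1032\alpha$ to (5).

The sampling term contributes at most $m^2/(wp)=2^l/(w\alpha)$, and it vanishes if $wp\ge n$. There are three cases.

- If $w=4^l\omega_\uparrow$, the contribution is at most $2^{-l/2}\le\alpha$.
- If $w=M$ and $l<J$, it is at most $2^{-(J-l)/2}\le\alpha$.
- If $w=M$ and $l\ge J$, then $wp\ge M^2B^2\ge n$, so it is zero.

This proves (5). By (4), summing over powers of two gives $\sum_m\lambda_m<4+1033\cdot19<150^2$.

Let $e_k=r(y-\bar a)$ be the error made at step $k$, and let $\varepsilon_k=u_k-\nabla f(x_k)$. The $e_k$ are martingale differences, $\varepsilon_0=0$, and $\varepsilon_k=\varepsilon_{k-m(k)}+e_k$. This recursion clears the lowest nonzero binary digit of the index. Therefore $e_k$ occurs in $\varepsilon_{k'}$ exactly when $k\le k'<k+m(k)$. By orthogonality and (5),

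$$\sum_{k<K}\mathbf E\|\varepsilon_k\|^2\le\sum_{k=1}^{K-1}m(k)\,\mathbf E\|e_k\|^2\le L^2\sum_{k=1}^{K-1}\frac{\lambda_{m(k)}}{m(k)}\,\mathbf E\|x_k-x_{k-m(k)}\|^2.$$

By Cauchy–Schwarz, $\|x_k-x_{k-m}\|^2\le m\sum_{i=k-m}^{k-1}\|x_{i+1}-x_i\|^2$. These ranges of $i$ are disjoint for distinct $k$ with the same $m(k)$. Summing over $m$ proves the lemma. ∎

***Proof of Lemma 3.*** A step with $m\le B$ costs at most $2Mm^{3/2}B^{1/2}$ jobs in total. We show that a step with $m=2^lB$ costs $O(Mp_l)$ jobs, again dropping the subscript. The pilots cost at most $Mp$ jobs.

*Downloads.* By (3) and (4), $pb_\downarrow\ge2^{l/2}d$. Since $\nu\ge4^{-l}$, the string for $\hat z$ has $O(dl+\log p)=O(pb_\downarrow)$ bits. Each worker reads it in $O(p)$ jobs.

A task number has $\log W\le2j$ bits. By (4) and $\omega_\uparrow\le2d$, we have $j^2=O(2^{l/2}d)$. Hence $j=O(pb_\downarrow/j)=O(\ell b_\downarrow)$, and a flag with a task number takes $O(\ell)$ jobs.

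*Uploads.* By Lemma 1, an upload takes $O(\ell)$ jobs provided that

$$\omega_\uparrow\log\big(1+1/(w\nu)\big)=O(\ell).\tag{6}$$

If $w=4^l\omega_\uparrow$, then $w\nu\ge\omega_\uparrow$, and the left side of (6) is $O(1)$. Otherwise $w=M$ and $j\le4J$. For $l\le J$, we use $\alpha\ge1/J$ and (3):

$$\frac{\omega_\uparrow}{w\nu}=\frac{2^l\omega_\uparrow}{M\alpha^2}\le\frac{2^lB^2}{J^4\alpha^2}\le\frac pJ\le4\ell.$$

For $l>J$, we have $w\nu\ge4^{-(l-J)}$, so the left side of (6) is $O(\omega_\uparrow(l-J))$. On the other hand,

$$\ell\ge\frac{MB^2\,2^{(l-J)/2}}{4J}\ge\frac{\omega_\uparrow2^{(l-J)/2}}4.$$

This proves (6). One execution of a task, including its assignment and its $\ell$ samples, therefore takes $O(\ell)$ jobs.

*Number of executions.* Order the tasks by finishing time, placing those that never finish last. Consider the $i$-th task from the end. While it is unfinished, at least $i$ tasks are unfinished. By line 6 of Algorithm 1, a worker is assigned to it only if at most $(M-1)/i$ others are assigned to it.

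At that moment, every earlier execution of this task is still in progress, since a completed one would have finished it. So the task is started at most $1+(M-1)/i$ times. The total number of executions is at most $W+M(1+\ln W)=O(Mj)$, and they cost $O(Mj\ell)=O(Mp)$ jobs.

Finally, at most $k/m$ of the first $k$ steps have a given value of $m$. Their total cost is at most

$$k\sum_{m\le B}2M\sqrt{mB}+k\sum_{l\ge1}\frac{O(Mp_l)}{2^lB}=O\Big(kMB\Big(1+\sum_l\alpha_l\Big)\Big)=O(kMB),$$

where $m$ ranges over powers of two. ∎

***Proof of Theorem 2.*** By Lemma 3, steps $1,\dots,K-1$ consume at most $C_1(K-1)MB<T$ jobs. One of the first $T$ completed jobs therefore belongs to a step $k\ge K$, and its worker has computed $x_1,\dots,x_K$. The output depends only on the instance and the seed, so the schedule plays no further role.

Put $s_k=x_{k+1}-x_k$ and $S=\sum_{k<K}\mathbf E\|s_k\|^2$. The vectors $y$ are bounded, so $S<\infty$. The definition of the proximal map gives

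$$h(x_{k+1})+\langle u_k,s_k\rangle+\frac{\|s_k\|^2}{2\eta}\le h(x_k).$$

Adding the smoothness inequality for $f$ and using $\eta=1/(400L)$, we get

$$P(x_{k+1})\le P(x_k)-199L\|s_k\|^2-\langle\varepsilon_k,s_k\rangle.$$

Sum over $k<K$, take expectations, and apply Cauchy–Schwarz with Lemma 2. This gives $199LS\le\Delta+150LS$, so $S\le\Delta/(49L)$.

By optimality of the proximal step,

$$\nabla f(x_{k+1})-u_k-s_k/\eta\in\nabla f(x_{k+1})+\partial h(x_{k+1}).$$

Hence $R(x_{k+1})\le401L\|s_k\|+\|\varepsilon_k\|$. Minkowski's inequality and Lemma 2 give

$$\mathbf ER(x_{\rm out})^2\le\frac{551^2L^2S}{K}\le\frac{6200\,L\Delta}{K}\le\frac{6200\,C_1MB\,L\Delta}{T}.$$

Since $MB=O(\Lambda)$, the bound follows. The last assertion uses $\log\omega\le\omega$ and $\log^2(2M)=O(\sqrt M)$. ∎

## 7 Proof of Theorem 3

The auxiliary symbols of this section are independent of those in Section 6. Let $b=\min\{b_\downarrow,Mb_\uparrow\}$ and $c_1=1/28800$. Let $c_0\in(0,1/2]$ be an absolute constant fixed below. We run the argument with two choices of a noise level $\sigma$ and an integer $q$:

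- (a) $\sigma=\max\{1,\,c_0\min\{\sqrt n,\sqrt{d/b}\}\}$ and $q=\lfloor c_1\sigma^2\rfloor$;
- (b) $\sigma=\max\{1,\,c_0\sqrt n\}$ and $q=\lfloor c_1\sigma^2/M\rfloor$.

The chain length $N$, with $10\le N\le\kappa$, is chosen at the end.

**The instance.** Write $z=(y,x^1,\dots,x^N)$ with $y\in\mathbb R^D$ and $x^k\in\mathbb R^{D'}$, where $D=\lceil d/2\rceil$ and $D'=\lfloor d/(2N)\rfloor$. Any remaining coordinates are unused. The starting point is $0$.

Independently for each $k\le N$, draw independent uniform unit vectors $\theta_k\in\{\pm1/\sqrt{D'}\}^{D'}$ and $v_k\in\{\pm1/\sqrt D\}^D$. Given $v_k$, draw *rows* $a_{k,1},\dots,a_{k,n}\in\{\pm\sigma/\sqrt D\}^D$ with independent entries. Each entry agrees in sign with the corresponding entry of $v_k$ with probability $(1+1/\sigma)/2$. Thus each row has mean $v_k$.

For $\alpha<\beta$, let $\psi_{\alpha,\beta}$ be a $C^\infty$ function that equals $0$ on $(-\infty,\alpha]$, equals $1$ on $[\beta,\infty)$, and has positive derivative in between. Put $\phi=\psi_{0.1,0.5}$ and $\pi(x)=(1-\psi_{4,9}(\|x\|^2))x$. Then $\|\pi(x)\|\le3$, and $\pi(x)=x$ for $\|x\|\le2$. Define

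$$s_0=1,\qquad s_k=\langle\theta_k,\pi(x^k)\rangle,\qquad t_k=\langle v_k,\pi(y)\rangle,$$

$$g_k=\psi_{0.3,0.4}(s_{k-1})\Big[1-\psi_{0,1}\Big(\sum_{l\ge k}\psi_{0.2,0.3}(s_l)^2\Big)\Big].$$

For absolute constants $A_1,A_2$ chosen below, the components are

$$F_i(z)=A_2\sum_{x\in\{y,x^1,\dots,x^N\}}(\|x\|-1)_+^2-A_1\sum_{k=1}^N\phi(s_k)-\sum_{k=1}^Ng_k\Big[\langle a_{k,i},\pi(y)\rangle+\phi(t_k)(s_k+3)\Big].\tag{7}$$

We call the first sum the penalty. Let $F=n^{-1}\sum_iF_i$ and $\bar a_k=n^{-1}\sum_ia_{k,i}$. Let $\mathcal E$ be the event that $\|\bar a_k-v_k\|\le2c_0$ for all $k$.

**Lemma 4.** *The constants can be chosen so that every $F_i$ is $C_2\sigma$-smooth and $\Pr(\mathcal E^c)\le Ne^{-D/2}$. On $\mathcal E$, we have $F(0)-\inf F\le C_3N$, and $\|\nabla F(z)\|\ge1/12$ whenever $s_N<0.1$.*

*Proof.* Call a map *tame* if its first two derivatives are bounded in operator norm by absolute constants. Tameness is preserved by composing two tame maps and by multiplying two bounded tame functions. It is also preserved by applying tame maps to any number of disjoint blocks, because $\sum_k\|\xi_k\|^2\|\xi'_k\|^2\le\|\xi\|^2\|\xi'\|^2$ for directions $\xi,\xi'$.

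The maps $\pi$ and $\xi\mapsto1-\psi_{0,1}(\|\xi\|^2)$ are tame in every dimension. So each $g_k$ is tame, both as a function of $s$ and as a function of $z$.

If $g_k\ne0$, then $s_{k-1}>0.3$ and $s_l<0.3$ for all $l\ge k$. Thus at most one gate $g_k$ is nonzero at any point. Where a gate vanishes, so do its derivatives. The last sum in (7) therefore has Hessian of norm $O(\sigma)$. The other two sums are block separable with $O(1)$-Lipschitz gradients. This proves smoothness.

If $\sigma=1$, all rows equal $v_k$ and $\mathcal E$ is certain. Otherwise $\sigma\le c_0\sqrt n$. Given $v_k$, the coordinates $X_j$ of $\sqrt{nD}(\bar a_k-v_k)/\sigma$ are independent, centered and 1-sub-Gaussian, so $\mathbf Ee^{X_j^2/4}\le\sqrt2$. Markov's inequality gives

$$\Pr\big(\|\bar a_k-v_k\|>2\sigma/\sqrt n\big)\le2^{D/2}e^{-D}\le e^{-D/2}.$$

A union bound over $k$ bounds $\Pr(\mathcal E^c)$. On $\mathcal E$, we have $F(0)=0$ and $F\ge-A_1N-12$, which bounds the gap.

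Let $\bar F$ be (7) with $v_k$ in place of $a_{k,i}$. Its last sum is a function of $(s,t)$ whose partial derivatives are $O(1)$. Choose $A_1$ so that the non-penalty part of $\bar F$ has derivative at most $-1$ in $s_j$ whenever $s_j\in[0.2,0.4]$. The gradient of this part in any one block is $O(1)$. Choose $A_2$ so that $\|\nabla\bar F\|\ge1$ whenever some block has norm at least $2$.

Now suppose that all blocks have norm less than $2$ and that $s_N<0.1$. We find a block $x$ and a unit vector $e$ such that $\langle e,x\rangle\le1/2$ and the non-penalty gradient in that block is $-\lambda e$ with $\lambda\ge1$.

If some $s_j$ lies in $[0.2,0.4]$, take $x=x^j$ and $e=\theta_j$. Otherwise let $k-1$ be the last index with $s_{k-1}>0.4$. Then $k\le N$ and $s_l<0.2$ for $l\ge k$. Near $z$, we have $g_k=1$ and all other gates vanish. Two cases remain.

- If $t_k\le1/2$, take $x=y$ and $e=v_k$. Here $\lambda=1+\phi'(t_k)(s_k+3)$.
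- If $t_k>1/2$, then $\phi(t_k)=1$. Take $x=x^k$ and $e=\theta_k$. Here $\lambda=1+A_1\phi'(s_k)$.

The penalty on the chosen block is convex and is minimized at $e$, so its derivative along $e-x$ is nonpositive. The derivative of $\bar F$ along $e-x$ is therefore at most $-1/2$. Since $\|e-x\|\le3$, we obtain $\|\nabla\bar F\|\ge1/6$.

Finally, $F-\bar F=\sum_kg_k\langle v_k-\bar a_k,\pi(y)\rangle$ has gradient of norm $O(c_0)$ on $\mathcal E$. Choose $c_0$ to make this at most $1/12$. ∎

**Lemma 5.** *Suppose that a deterministic procedure adaptively reads at most $c_1\sigma^2$ of the rows $a_{k,1},\dots,a_{k,n}$ and returns $y$. Then*

$$\Pr\big(\langle v_k,\pi(y)\rangle\ge0.1\big)\le\exp\big(D/57600-D/3600\big).$$

*Proof.* We may assume that it reads exactly $r=\lfloor c_1\sigma^2\rfloor\le n$ distinct rows. Given $v_k$, the rows in order of reading are independent and identically distributed, and $y$ is a function of this sequence.

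Consider the reference law under which their signs are uniform and independent of $v_k$. Under it, Hoeffding's inequality bounds the probability of the event by $e^{-D/1800}$. The likelihood ratio of the true law to the reference law has second moment $(1+\sigma^{-2})^{rD}\le e^{c_1D}$. Cauchy–Schwarz gives the claim. ∎

In a *synchronous round*, the master sends $b_\downarrow$ bits to every worker. Each worker then makes one oracle call and returns $b_\uparrow$ bits.

**Lemma 6.** *Under the conditions of Theorem 3 on $\kappa$ and $d$, consider any algorithm that is given $\nabla F(0)$ and runs for $(N-1)(q+1)$ synchronous rounds. With probability at least $1/2$, the event $\mathcal E$ holds and the output has $s_N<0.1$.*

*Proof.* Fix all randomness of the algorithm. Divide the rounds into phases $k=2,\dots,N$ of length $q+1$. Let $\mathcal H_k$ denote all $\theta_j$, $v_j$ and $a_{j,i}$ with $j<k$. The initial gradient is $(-\bar a_1,0,\dots,0)$, so it is determined by $\mathcal H_2$.

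Define $F_i^{k}$ by replacing $s_l$ and $t_l$ in (7) with zero for all $l\ge k$. The gates after $g_k$ then vanish, so $F_i^k$ is determined by $\mathcal H_k$ and the single row $a_{k,i}$. In the *truncated run*, calls in phase $k$ are answered using $F_i^k$.

Call a query in phase $k$ *safe* if $t_k<0.1$ and $s_l<0.1$ for all $l\ge k$. Near a safe query, $F_i=F_i^k$. If every query of the truncated run is safe, then the true and truncated runs coincide, by induction on the rounds. We therefore bound the failure probabilities in the truncated run.

A query in phase $k$ is independent of $\theta_l$ for $l\ge k$. By Hoeffding's inequality, it has $s_l\ge0.1$ with probability at most $e^{-D'/1800}$. The entire truncated run is independent of $\theta_N$, so the same bound holds for $s_N$ at the output.

To bound $t_k$, condition on $\mathcal H_k$. This fixes the earlier phases and the master's messages in the first round of phase $k$. Consider one query of this phase.

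With choice (b), all workers together have read at most $Mq\le c_1\sigma^2$ rows of link $k$ in the preceding rounds. Lemma 5 applies to the whole network.

With choice (a), the querying worker has read at most $q$ such rows. The messages it has received in this phase lie in a fixed set of at most $2^{qb}$ strings. If $b=b_\downarrow$, this is immediate. If $b=Mb_\uparrow$, it holds because those messages are determined by the at most $qMb_\uparrow$ bits that the master has received in the phase.

Running the worker with any fixed string from this set gives a procedure to which Lemma 5 applies. The actual query is the result of one of these procedures. Moreover, $qb\le c_1d\le D/14400$, because either $q=0$ or $1<\sigma^2\le d/b$. We take a union bound over the strings.

With either choice, we obtain

$$\Pr(t_k\ge0.1)\le\exp\big(D/14400+D/57600-D/3600\big)\le e^{-D/7200}.$$

There are at most $MN(q+1)\le2M\kappa^3$ queries. The total failure probability is at most

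$$\kappa e^{-D/2}+(2M\kappa^3+1)\big(\kappa e^{-D'/1800}+e^{-D/7200}\big).$$

Since $D'\ge\lfloor d/(2\kappa)\rfloor$, this is at most $1/2$ when the constant $C$ in Theorem 3 is large enough. ∎

***Proof of Theorem 3.*** Set

$$\lambda=24\sqrt\epsilon,\qquad L_0=\frac{L}{C_2\sigma},\qquad N=\Big\lfloor\frac{\kappa}{576\,C_2C_3\,\sigma}\Big\rfloor,\qquad f_i(z)=\frac{\lambda^2}{L_0}F_i\Big(\frac{L_0z}{\lambda}\Big).$$

We may take $C_2,C_3\ge1$. Since $\sigma\le\sqrt n$ and $\kappa\ge C\sqrt n$, we have $10\le N\le\kappa$. By Lemma 4, each $f_i$ is $L$-smooth. On $\mathcal E$, the initial gap is at most $\lambda^2C_3N/L_0\le\Delta$. Oracle calls to $f_i$ and $F_i$ are equivalent up to rescaling.

Under the cyclic schedule, the message that starts a worker's $(r+1)$-th job depends only on the first $r$ jobs of each worker. By iteration $T$, each worker has started at most $T/M+2$ jobs. The run can thus be simulated in at most $2T/M+4$ synchronous rounds. If $T\le MN(q+1)/4$, this is at most $(N-1)(q+1)$.

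Apply Lemma 6 and average over the instance. There is a fixed instance in $\mathcal E$ on which the rescaled output has $s_N<0.1$ with probability at least $1/2$. By Lemma 4,

$$\mathbf E\|\nabla f(x_{\rm out})\|^2\ge\tfrac12(\lambda/12)^2=2\epsilon.$$

It remains to evaluate $MN(q+1)/4$. With choice (b), $q+1\ge c_1\sigma^2/M$, so it is $\Omega(\kappa\sqrt n)$. With choice (a), $q+1\ge c_1\sigma^2$, so it is

$$\Omega(\kappa M\sigma)=\Omega\Big(\kappa\min\big\{M\sqrt n,\ M\sqrt{\omega_\downarrow}+\sqrt{M\omega_\uparrow}\big\}\Big).$$

Taking the larger of the two bounds proves the theorem. ∎
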